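\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ind}{^{\mathrm{ind}}}
\newcommand{\dep}{^{\mathrm{dep}}}
\newcommand{\nh}{\widehat n}
\newcommand{\Ah}{\widehat A}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}

\title{A DETERMINISTIC POLYNOMIAL BOUND FOR A SHIFTED PRIMAL-DUAL
ACTIVE-SET METHOD FOR CONVEX QUADRATIC PROGRAMMING}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Forsgren, Gill and Wong proved that their primal and dual active-set methods
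for a convex quadratic program (QP) terminate finitely on nondegenerate
problems. It is shown that a polynomial bound holds, without any nondegeneracy
assumption, if primal and dual subiterations are interleaved and the shifts of
the bounds are reset after each one. The resulting method is deterministic,
introduces no variables, and solves equations only with the KKT matrix of its
current basis. For a QP with $n$ bounded variables and integer data of length
$L$, it finds an optimal basis, or shows that none exists, in $O(n^2L)$
subiterations. For real data, the number of subiterations is at most of order
$n^4$ times a logarithm of the dimensions and a condition measure. This measure
is unaffected by the right-hand side, the linear objective, the scaling of the
variables, and diagonal weights in the Hessian. In particular, $O(n^4\log n)$
subiterations suffice for a separable QP with totally unimodular constraints.
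\end{abstract}

\section{Introduction}

This paper concerns the worst-case cost of an active-set method for the convex
quadratic program (QP)
\begin{equation}\label{qp}
\begin{array}{ll}
\displaystyle\mathop{\rm minimize}_{x\in\R^n,\ y\in\R^m}
 &\tfrac12x^THx+\tfrac12y^TMy+c^Tx\\[6pt]
\text{subject to}&Ax+My=b,\quad x\ge0 .
\end{array}
\end{equation}
The matrices $H$ and $M$ are symmetric positive semidefinite, and $(A\ \ M)$
has full row rank. The choice $M=0$ gives the standard form of a convex QP.

Forsgren, Gill and Wong \cite{FGW} give a primal and a dual method for
\eqref{qp} in which the bounds on the primal and dual variables may be shifted.
A subiteration moves one variable, obtains the response of the others from a
nonsingular KKT system, and changes the basis according to a ratio test. Their
main theorem and its dual counterpart \cite[Sections 5.4--5.5]{FGW} state that,
on a nondegenerate problem, each method finds a solution or detects that there
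is none in finitely many iterations. No polynomial bound follows, because with
fixed shifts the methods include the simplex method with Dantzig's rule
\cite{KM}. They remark that the shifts could be removed over a longer sequence
of primal and dual problems, but do not analyze this possibility.

Here the shifts are changed after every subiteration.
Section~\ref{background} reviews the shifted problems and defines a measure of
the quality of a basis. Section~\ref{subit} defines a subiteration that
improves either this measure or the balance of the complementarity products.
Section~\ref{removing} gives a rule for removing the shifts. The main result,
Theorem~\ref{main} of Section~\ref{bound}, is that the number of KKT systems
solved is
\[
 O\bigl(n^4\log(2\nh\gamma\kappa)\bigr)\quad\text{for real data},\qquad
 O(n^2L)\quad\text{for integer data of length $L$}.
\]
The quantities $\nh$, $\gamma$ and $\kappa$ do not depend on $b$ or $c$. For
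example, if $M=0$ and $H$ is diagonal, then $\nh\le2n$, $\gamma=1$, and
$\kappa$ is the circuit imbalance of any column scaling of $A$. The theorem
needs no nondegeneracy assumption, anti-cycling rule or feasible starting
point. The method does need an upper bound on the size of the basic solutions.
Such a bound is easily computed for rational data, and its value does not enter
the first estimate. The theorem does not provide a polynomial pivot rule for
the methods of \cite{FGW} with fixed shifts.

Earlier results on active-set methods are of three kinds: (i) finite
termination under degeneracy, for instance by least-index rules \cite{CC};
(ii) deterministic bounds that are polynomial in data-dependent quantities
rather than in their logarithms \cite{FKV,HZP}; and (iii) bounds on the
expected cost of randomized methods, such as G\"artner's subexponential bound
\cite{Gar} and the bounds for linear programs with perturbed constraints
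\cite{KS,BBHK}. We know of no earlier deterministic polynomial bound for an
active-set method that applies to every convex QP.

Stronger guarantees are known for other classes of method. Interior methods
need $O(\sqrt nL)$ Newton steps \cite{MA}. For linear programs, bounds
independent of $b$ and $c$ were given by Tardos \cite{Tar}, by Vavasis and Ye
\cite{VY}, and in scale-invariant form by Dadush et al.\ \cite{DHNV}. A
strongly polynomial algorithm has recently been announced by OpenAI and refined
by Li, Tang and Fang \cite{LTF}. For integer matrices, Tardos's theorem was
extended to strictly convex QP by Granot and Skorin-Kapov \cite{GS}, and to
separable convex QP, independently of the Hessian, by Cui, Li and Miao
\cite{CLM}. The first estimate above covers both of these classes. It also
allows real matrices and singular nonseparable Hessians, and is invariant under
scaling. Unlike those results, it does not control the length of intermediate
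numbers.

Several ingredients of the method are taken from earlier work. Bounds are moved
to force a positive step in the EXPAND procedure \cite{GMSW}. The shifts used
here are guided by the logarithmic potential and large starting point of
infeasible interior methods \cite{Zha}, with the potential reduced one variable
at a time as in the convex simplex method \cite{Zan}. The use of determinants
to count exchanges goes back at least to Knuth \cite{Knu}. It is applied to
principal pivots by Mehrmann and Poloni \cite{MP}, and to the preconditioning
of interior methods by Schork and Gondzio \cite{SG}. The extrapolation of
Section~\ref{removing} plays the part of the long steps of \cite{VY,ADLNV}. Its
analysis adapts to QP the max central path of Allamigeon et al.\ \cite{ADLNV}
and its approximation by circuits \cite{DKNOV}.

\paragraph{Notation and terminology.}
The symbol $e$ stands for a vector of ones and $e_l$ for a coordinate vector.
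Products, quotients and powers involving vectors are componentwise, and
$\|\cdot\|$ is the infinity norm. In a vector $v=(x,z)\in\R^{2n}$, the
components $x_i$ and $z_i$ are \emph{partners}, and $j'$ is the index of the
partner of $v_j$. We write $\langle u,v\rangle=\sum_{j=1}^{2n}u_jv_{j'}$ and
$\gap(v)=\frac12\langle v,v\rangle=x^Tz$. Logarithms are natural. Arithmetic,
including square roots, is exact.

\section{Background}\label{background}

\subsection{The shifted primal and dual problems}

Given shifts $q,r\in\R^n$, the shifted primal problem is \eqref{qp} with bounds
$x\ge-q$ and with $r^Tx$ added to the objective. This problem and its dual have
the joint optimality conditions
\begin{gather}
 Hx+c-A^Ty-z=0,\qquad Ax+My=b,\label{lin}\\
 x+q\ge0,\qquad z+r\ge0,\qquad (x+q)^T(z+r)=0.\label{comp}
\end{gather}
The dual constraints are $z\ge-r$ and the first equation of \eqref{lin}. The
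conditions can be satisfied if and only if both problems are feasible
\cite[Section 2.1]{FGW}. A translation of the variables absorbs any fixed
shifts into $b$ and $c$, so the problem to be solved is taken to have $q=r=0$.

Let $\V$ be the affine set of all $v=(x,z)$ that satisfy \eqref{lin} for some
$y$, and let $\V_0$ be the parallel subspace. The rank assumption implies that
$v$ determines $y$ and that $\V$ has dimension $n$. A \emph{solution} is a
vector $v\in\V$ with $v\ge0$ and $\gap(v)=0$. By the result just quoted, a
solution exists if and only if $\V$ contains a nonnegative vector.

Any two solutions $(\Delta x,\Delta y,\Delta z)$ and
$(\Delta\tilde x,\Delta\tilde y,\Delta\tilde z)$ of the homogeneous form of
\eqref{lin} satisfy
\begin{equation}\label{bilinear}
 \Delta\tilde x^T\Delta z
 =\Delta\tilde x^TH\Delta x+\Delta\tilde y^TM\Delta y .
\end{equation}
Hence $\gap$ is nonnegative on $\V_0$, and whenever $u-w\in\V_0$,
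\begin{equation}\label{mono}
 \langle u,w\rangle=\gap(u)+\gap(w)-\gap(u-w)\le\gap(u)+\gap(w).
\end{equation}

\subsection{Bases and the KKT equations}

Let $\B$ and $\N$ partition $\{1,\dots,n\}$. As in \cite{FGW}, the set $\B$ is
a \emph{second-order consistent basis}, or simply a \emph{basis}, if
\[
 K_B=\begin{pmatrix}H_{BB}&A_B^T\\A_B&-M\end{pmatrix}
\]
is nonsingular. The $i$th \emph{independent} variable is $x_i$ for $i\in\N$ and
$z_i$ for $i\in\B$. Its partner is the $i$th \emph{dependent} variable. In this
way every $v\in\R^{2n}$ is split into $n$-vectors $v\ind$ and $v\dep$.

The null vectors of $K_B$ correspond one-to-one to the vectors $h\in\V_0$ with
$h\ind=0$. Thus $\B$ is a basis if and only if the independent variables are
coordinates on $\V$. In that case there is an $n\times n$ \emph{tableau} $T$
such that $\V_0=\{h:h\dep=Th\ind\}$. The \emph{basic solution} is the point of
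$\V$ with $v\ind=0$, and the basis is \emph{optimal} if this point is
nonnegative.

\begin{proposition}\label{bisym}
For every $u$ it holds that $u^TTu\ge0$. Moreover, $JT$ is symmetric, where $J$
is diagonal with entries $1$ on $\N$ and $-1$ on $\B$.
\end{proposition}

\begin{proof}
Let $h,\tilde h\in\V_0$ have independent parts $u$ and $\tilde u$. Then
$u^TTu=\gap(h)\ge0$. The symmetry of the right-hand side of \eqref{bilinear}
gives $0=\Delta\tilde x^T\Delta z-\Delta x^T\Delta\tilde z
=\tilde u^TJTu-u^TJT\tilde u$.
\end{proof}

A \emph{solve} is the solution of one system with $K_B$, together with the
matrix-vector products that form its right-hand side and recover $z_N$. One
solve gives the point of $\V$ with a prescribed independent part, or a product
$Tu$, or a product $T^Tu=JTJu$.

\subsection{The linear algebra of a basis change}

A \emph{scaling} is a positive vector $\sigma\in\R^{2n}$ with
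$\sigma_j\sigma_{j'}=1$ for all $j$. Every positive $w\in\R^{2n}$ defines a
scaling $\sigma(w)$ with components $(w_j/w_{j'})^{1/2}$. In the coordinates
$h/\sigma$ the tableau becomes $T^\sigma$, where
$T^\sigma_{kl}=\sigma\ind_kT_{kl}\sigma\ind_l$. Proposition~\ref{bisym} holds
for $T^\sigma$ as well.

Fix a $2n\times n$ matrix $Z$ whose columns span $\V_0$, and define
\[
 \vol(\B,\sigma)=\frac{|\det Z\ind|}{\prod_i\sigma\ind_i},\qquad
 \delta(\B,\sigma)=\log\frac{\max_{\widetilde\B}\vol(\widetilde\B,\sigma)}
 {\vol(\B,\sigma)} .
\]
The volume is positive exactly when $\B$ is a basis, and the \emph{deficit}
$\delta$ of a basis is nonnegative. The symmetric difference $\B\triangle S$
interchanges the independent and dependent variables with indices in $S$. As
$Z\dep=TZ\ind$, it follows that
\begin{equation}\label{ratio}
 \vol(\B\triangle S,\sigma)=|\det T^\sigma_{SS}|\,\vol(\B,\sigma).
\end{equation}
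Define $S(k,l)=\{k\}$ if $k$ and $l$ are both in $\B$ or both in $\N$, and
$S(k,l)=\{k,l\}$ otherwise.

\begin{proposition}\label{exchange}
Let $\B$ be a basis, and let $t$ be the largest magnitude of an entry of
$T^\sigma$.
\begin{enumerate}
\item If $s=|T^\sigma_{kl}|>0$ and $s\ge T^\sigma_{ll}$, then
$\B\triangle S(k,l)$ is a basis with deficit at most
$\delta(\B,\sigma)-\log\min(s,s^2)$.
\item It holds that $\delta(\B,\sigma)\le n\log(n\max(t,1))$. If
$\delta(\B,\sigma)=0$, then $t\le1$.
\item For positive $w$ and $\tilde w$,
$\delta(\B,\sigma(\tilde w))\le\delta(\B,\sigma(w))
+\sum_j|\log(\tilde w_j/w_j)|$.
\end{enumerate}
\end{proposition}

\begin{proof}
The principal submatrices of $T^\sigma$ indexed by $\B$ and by $\N$ are
symmetric positive semidefinite. If $S(k,l)=\{k\}$, this gives
$T^\sigma_{kk}T^\sigma_{ll}\ge s^2$, so that $T^\sigma_{kk}\ge s$. Otherwise
$T^\sigma_{lk}=-T^\sigma_{kl}$, and the determinant in \eqref{ratio} is
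$T^\sigma_{kk}T^\sigma_{ll}+s^2\ge s^2$. This proves part 1.

Every minor of $T^\sigma$ has magnitude at most $(n\max(t,1))^n$, which gives
the bound of part 2. If $t>1$, then part 1, applied to the largest entry, shows
that $\delta>0$.

Finally, a change from $\sigma$ to $\tilde\sigma$ multiplies the determinant in
\eqref{ratio} by $\prod_{i\in S}(\tilde\sigma\ind_i/\sigma\ind_i)^2$. Part 3
follows because $\sigma_j(w)^2=w_j/w_{j'}$.
\end{proof}

\section{A Primal-Dual Subiteration with Moving Shifts}\label{subit}

\subsection{The initial point}

Let $\B_0$ be any basis; one may be found as in \cite[Section 5.1]{FGW}. Let
$R\ge1$ bound the magnitudes of the entries of its tableau and of the
components of all basic solutions. Using the splitting given by $\B_0$, define
a vector $d$ and a scalar $\mu_0$ by
\[
 d\ind=4Re,\qquad d\dep=4R^2e,\qquad \mu_0=16R^3 .
\]
These remain fixed, and $d_jd_{j'}=\mu_0$ for every $j$.

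The method maintains a basis $\B$, a point $v\in\V$ and a scalar
$\lambda\in(0,1]$ such that $w=v+\lambda d$ is positive. Associated with them
are $\mu=\lambda\mu_0$, $\sigma=\sigma(w)$, the products
$p_j=p_{j'}=w_jw_{j'}/\mu$, and the functions
\[
 \Phi=\sum_{i=1}^n(p_i-1-\log p_i),\qquad
 \Psi=\sum_{i=1}^n\Bigl(p_i+\frac1{p_i}\Bigr),\qquad
 \Theta=24n\Phi+\delta(\B,\sigma).
\]
Note that $0\le\Phi\le\Psi-2n$ and $w_j=\sigma_j\sqrt{\mu p_j}$.

Initially $\B=\B_0$, $v$ is its basic solution, and $\lambda=1$. Then
$\frac34\le p_i\le\frac54$ and $(\sigma\ind_i)^2\le4/(3R)$, so that
\begin{equation}\label{start}
 w>0,\qquad \Psi\le4n,\qquad |T^\sigma_{kl}|\le4\quad\text{for all $k,l$}.
\end{equation}

\subsection{The search direction and step length}

For $h\in\V_0$, write $\hat h=h/(\sqrt\mu\,\sigma)$, so that
$h_j/w_j=\hat h_j/\sqrt{p_j}$. Define $\xi_i=(p_i-1)/\sqrt{p_i}$ for $i\le n$,
and let $g=(I+T^\sigma)^T\xi$. This vector costs one solve, and the derivative
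of $\Phi$ along $h$ is
\begin{equation}\label{deriv}
 \sum_{j=1}^{2n}(p_j-1)\frac{h_j}{w_j}=g^T\hat h\ind .
\end{equation}
An index $l$ is \emph{eligible} if $g_l^2>\Psi/(3n)$. Any eligible index may be
selected.

Let $\rho=1/(24\sqrt{n\Psi})$. At the start of a subiteration, the shifts
$(q,r)$ are reset so that each independent variable is on its bound and each
dependent variable $v_j$ lies $2\rho\sqrt\mu\,\sigma_j$ above its bound. The
point $v$ then satisfies \eqref{comp} with strict complementarity. Since
movement in either direction is allowed, a temporary upper bound is placed at
the same distance above each dependent variable.

The bound on the $l$th independent variable is now moved by
$\rho\sqrt\mu\,\sigma\ind_l$ in the direction $-\sign(g_l)$. The variable
follows until it arrives or a dependent variable reaches a bound. This ratio
test gives the step
\begin{equation}\label{step}
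 \hat h\ind=-\alpha\sign(g_l)e_l,\qquad
 \alpha=\frac{2\rho}{\max(2,t)},\qquad t=\max_k|T^\sigma_{kl}| .
\end{equation}
If $t>2$, the step is blocked by an index $k$ that attains the maximum, and
$\B$ is replaced by $\B\triangle S(k,l)$.

The directions and basis changes are those of \cite{FGW}. If $l\in\N$, the
direction is a multiple of the one shared by their primal base and dual
intermediate subiterations. A block with $k=l$ adds $l$ to $\B$, and a block
with $k\in\B$ replaces $k$ by $l$; these are the outcomes of the primal
subiteration. A block with another $k\in\N$ adds $k$ to $\B$, and an unblocked
step leaves $\B$ unchanged; these are the outcomes of the dual one. If
$l\in\B$, the dual base and primal intermediate subiterations are combined in
the same way.

\begin{proposition}\label{progress}
A subiteration keeps $w$ positive and $\B$ a basis, and reduces $\Theta$ by at
least $\frac16$.
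\end{proposition}

\begin{proof}
The step has $|\hat h\ind_l|\le\rho$ and $\|\hat h\dep\|\le2\rho$. With
$s_j=h_j/w_j$, it follows that
\[
 \sum_j|s_j|\le3\rho\sqrt{n\Psi}=\tfrac18,\qquad
 \sum_js_j^2\le5\rho^2\Psi,\qquad
 \gap(h)/\mu\le2\rho^2\le\rho^2\Psi .
\]
Thus $w$ stays positive. As $s-\log(1+s)\le s^2$ for $|s|\le\frac12$, the
change in $\Phi$ is
\[
 g^T\hat h\ind+\frac{\gap(h)}{\mu}+\sum_j\bigl(s_j-\log(1+s_j)\bigr)
 \le-\alpha|g_l|+\frac1{96n}.
\]
If $t\le2$, then $\alpha=\rho$, and eligibility gives
$24n\alpha|g_l|>1/\sqrt3$. If $t>2$, then part 1 of
Proposition~\ref{exchange} gives a new basis whose deficit, in the old scaling,
is smaller by at least $\log2$. In either case, by part 3, the change of
scaling adds at most $\sum_j|\log(1+s_j)|\le\frac17$ to the deficit. The change
in $\Theta$ is therefore at most
$\frac14+\frac17-\min(1/\sqrt3,\log2)<-\frac16$.
\end{proof}

The next result describes the points at which the subiterations stop.

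\begin{proposition}\label{settled}
If no index is eligible, then $\Psi\le3n$. If, in addition, the QP has a
solution, then
\begin{equation}\label{test}
 \sum_{j=1}^{2n}(1+p_j)\frac{\lambda d_j}{w_j}\le16n .
\end{equation}
\end{proposition}

\begin{proof}
Proposition~\ref{bisym} gives $\xi^T\xi\le g^T\xi$, and hence
$\Psi-2n=\xi^T\xi\le g^Tg\le\Psi/3$. It follows that $\Psi\le3n$ and
$\|g\|\le1$.

If there is a solution, then there is a basic one $v^*$, by
Proposition~\ref{recover} of the Appendix. It has at most $n$ nonzero
components and satisfies $v^*\le d$, so $\langle v^*,d\rangle\le n\mu_0$. The
point $\bar w=v^*+\lambda d$ therefore has $\gap(\bar w)\le2n\mu$. Put
\[
 a=\bar w/w,\qquad P=\sum_{i=1}^np_i,\qquad U=\sum_{j=1}^{2n}a_j,\qquad
 W=\sum_{j=1}^{2n}p_ja_j .
\]
Then $W=\langle w,\bar w\rangle/\mu\le P+2n\le5n$ by \eqref{mono}. For
$h=\bar w-w$, equation \eqref{deriv} and the inequality
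$|\hat h_j|=\sqrt{p_j}\,|a_j-1|\le\frac12(1+p_j)(1+a_j)$ give
\[
 U-W+2P-2n=-g^T\hat h\ind\le\tfrac12(n+P+U+W).
\]
Hence $U\le3(W-P)+5n\le11n$. As $\lambda d\le\bar w$, the sum in \eqref{test}
is at most $U+W\le16n$.
\end{proof}

The subiterations for a fixed $\lambda$ are collected in
Algorithm~\ref{center}.

\begin{algorithm}[ht]
\caption{The procedure \textsc{center}.}\label{center}
\begin{algorithmic}
\While{there is an eligible index $l$}
 \State Compute $t$, $k$ and $h$ from \eqref{step};\quad $v\gets v+h$;
 \State \textbf{if} $t>2$ \textbf{then} $\B\gets\B\triangle S(k,l)$;
\EndWhile
\State \textbf{if} \eqref{test} fails \textbf{then stop};
 \Comment{the QP has no solution}
\end{algorithmic}
\end{algorithm}

\section{Removing the Shifts}\label{removing}

The parameter $\lambda$ is driven to zero in \emph{stages}, each of which
begins at a point satisfying \eqref{start}. A stage makes a sequence of small
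reductions in $\lambda$, records how fast each variable changes, and then
extrapolates.

\subsection{Small reductions}

A stage first calls \textsc{center} and saves the resulting $w$ and $\lambda$
as $w^+$ and $\lambda^+$. It then repeatedly multiplies $\lambda$ by
$1-1/(32n)$, with $v$ unchanged, and calls \textsc{center}, until
\[
 \nu=(\lambda^+/\lambda)^{1/2}\ge(30n^2)^2 .
\]
Next, while the entry $T^\sigma_{kl}$ of largest magnitude exceeds $2$ in
magnitude, $\B$ is replaced by $\B\triangle S(k,l)$. These exchanges do not
move $v$. At their completion, \eqref{test} holds and
\begin{equation}\label{ready}
 \Psi\le3n,\qquad |T^\sigma_{kl}|\le2\quad\text{for all $k,l$}.
\end{equation}

\subsection{Extrapolation}

Each independent variable $j$ is assigned an exponent $\pi_j$, which is $0$ if
$w^+_j/w_j<\nu^{1/2}$, is $2$ if $w^+_j/w_j>\nu^{3/2}$, and is $1$ otherwise.
Its partner is assigned $\pi_{j'}=2-\pi_j$. The three exponents describe a
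variable that behaves like a constant, like $\sqrt\lambda$, or like $\lambda$.
The middle case is needed because a QP may have no strictly complementary
solution.

For $\tau\ge0$, let $w(\tau)$ be the point of $\V+\tau^2\lambda d$ with the
same independent part as $\tau^\pi w$. It is a polynomial of degree at most two
in $\tau$, whose coefficients cost three solves. A value $\tau>0$ is
\emph{acceptable} if
\begin{equation}\label{accept}
 \Bigl\|\frac{w(\tau)}{\tau^\pi w}-e\Bigr\|\le\frac14
 \qquad\text{and}\qquad
 \tau^{\pi\ind_k+\pi\ind_l-2}\,|T^\sigma_{kl}|\le3\quad\text{for all $k,l$}.
\end{equation}
Both conditions hold strictly at $\tau=1$. Let $\tau_*$ be the least number in
$[0,1]$ such that every $\tau\in(\tau_*,1]$ is acceptable. It is found from
$O(n^2)$ scalar inequalities of degree at most two.

\begin{proposition}\label{extrap}
Assume \eqref{ready}, and let $\pi\in\{0,1,2\}^{2n}$ be any vector with
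$\pi_j+\pi_{j'}=2$. If $\tau$ is acceptable, then $w(\tau)$ satisfies
\eqref{start} for the parameter $\tau^2\lambda$. If $\tau_*=0$, then $w(0)$ is
a solution.
\end{proposition}

\begin{proof}
The independent components of $w(\tau)$ equal those of $\tau^\pi w$, and the
dependent ones differ by factors in $[\frac34,\frac54]$. Each $p_i$ is
multiplied by such a factor, so the new $\Psi$ is at most $4n$. The new
$\sigma\ind_k$ is at most $(4/3)^{1/2}\tau^{\pi\ind_k-1}\sigma\ind_k$, so the
new scaled tableau has entries of magnitude at most $4$. If $\tau_*=0$, then
$w(\tau)>0$ and $\gap(w(\tau))\le4n\tau^2\mu$ on $(0,1]$. Letting $\tau\to0$
shows that $w(0)\in\V$ is a solution.
\end{proof}

If $\tau_*>0$, it is acceptable by continuity, and the next stage begins at
$w(\tau_*)$. The complete method is Algorithm~\ref{method}.

\begin{algorithm}[ht]
\caption{A shifted primal-dual active-set method for convex QP.}\label{method}
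\begin{algorithmic}
\State $\B\gets\B_0$;\quad $v\gets$ the basic solution of $\B_0$;\quad
 $\lambda\gets1$;
\Loop
 \State \textsc{center};\quad $w^+\gets w$;\quad $\lambda^+\gets\lambda$;
 \While{$\lambda>\lambda^+/(30n^2)^4$}
  \State $\lambda\gets(1-1/(32n))\lambda$;\quad \textsc{center};
 \EndWhile
 \While{the largest entry $|T^\sigma_{kl}|$ exceeds $2$}
  \State $\B\gets\B\triangle S(k,l)$;
 \EndWhile
 \State Compute $\pi$, $w(\cdot)$ and $\tau_*$;\quad
  $v\gets w(\tau_*)-\tau_*^2\lambda d$;\quad $\lambda\gets\tau_*^2\lambda$;
 \State \textbf{if} $\lambda=0$ \textbf{then} obtain an optimal basis by
  Proposition~\ref{recover} and \textbf{stop};
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{cost}
Every stage is well defined and requires $O(n^2\log2n)$ solves.
\end{proposition}

\begin{proof}
By \eqref{start} and Proposition~\ref{exchange}, a stage begins with
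$\Theta\le48n^2+n\log4n$. It makes $O(n\log2n)$ reductions, each at a point
where \eqref{test} and $\Psi\le3n$ hold. A reduction multiplies $w_j$ by
$1-s_j$, where $s_j=\lambda d_j/(32nw_j)$ and $\sum_js_j\le\frac12$. Thus $w$
stays positive and $\sum_j|\log(1-s_j)|\le1$. It follows that $\delta$ and
$-\sum_i\log p_i$ each increase by at most $1$, while $\sum_ip_i$ increases by
at most $3n/(32n-1)<1$. A reduction therefore adds at most $48n+1$ to $\Theta$.
As $\Theta\ge0$, Proposition~\ref{progress} shows that the stage has
$O(n^2\log2n)$ subiterations, each needing two solves. Each call of
\textsc{center} needs one further solve.

The same estimate shows that $\delta=O(n^2\log2n)$ when the final exchanges
begin. If the largest entry has magnitude $t>2$, then by
Proposition~\ref{exchange} an exchange reduces $\delta$ by at least
$\log t\ge\max(\log2,\ \delta/n-\log n)$. While $\delta\ge2n\log2n$, the
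deficit is therefore multiplied by at most $1-1/(2n)$. Afterwards it falls by
at least $\log2$ each time. Each of these phases has $O(n\log2n)$ exchanges,
and locating the largest entry costs $n$ solves. The extrapolation and the
recovery of an optimal basis cost at most $n+3$ solves.
\end{proof}

\section{A Bound on the Number of Subiterations}\label{bound}

It remains to count the stages. It is shown that the range of $\lambda$ can be
divided into $O(n^2)$ intervals, each of which, apart from its ends, is crossed
by a single extrapolation. None of the quantities introduced in this section
need be known to the method.

\subsection{The condition measure}

Choose matrices $G$ and $F$, positive diagonal matrices $D$ and $E$, and a
scalar $\gamma\ge1$ such that
\begin{equation}\label{factors}
 \gamma^{-1}H\preceq G^TDG\preceq\gamma H,\qquad
 \gamma^{-1}M\preceq FEF^T\preceq\gamma M .
\end{equation}
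The matrices $G$ and $F$ may be empty. Exact factorizations give $\gamma=1$.
Let $\nh\ge n$ be the number of columns of
\[
 \Ah=\begin{pmatrix}A&F&0\\G&0&-I\end{pmatrix}.
\]
A \emph{circuit} is a nonzero null vector of $\Ah$ with minimal support. Every
null vector $f$ is a sum of at most $\nh$ circuits whose nonzero components
have the signs of the corresponding components of $f$ \cite{Roc}. Choose a
positive $\omega\in\R^{\nh}$ and a scalar $\kappa\ge1$ such that
\begin{equation}\label{kappa}
 |f_j|/\omega_j\le\kappa\,|f_k|/\omega_k
 \quad\text{for every circuit $f$ and all $j,k$ in its support}.
\end{equation}
The least such $\kappa$ is the \emph{circuit imbalance} of
$\Ah\operatorname{diag}(\omega)$; see \cite{DHNV}. Define
\[
 \Gamma=(8\nh)^4\gamma\kappa,\qquad \Lambda=5000n^5\Gamma^2 .
\]

\subsection{A model of the iterates}

A pair $(w^\circ,\lambda^\circ)$ with $0\le\lambda^\circ<1$ and
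$w^\circ\in\V+\lambda^\circ d$ is a \emph{reference pair} if
\begin{equation}\label{reference}
 w^\circ\ge\lambda^\circ d/(16n),\qquad
 \gap(w^\circ)\le3n\lambda^\circ\mu_0,\qquad
 \langle w^\circ,d\rangle\le16n\mu_0 .
\end{equation}
By \eqref{test} and \eqref{ready}, the pair $(w,\lambda)$ at which an
extrapolation begins is a reference pair. So is $(v^*,0)$ for a nonnegative
basic solution $v^*$.

Fix a reference pair and let $\J^\circ=[\lambda^\circ,1]\setminus\{0\}$. For
$\lambda\in\J^\circ$, put $\mu=\lambda\mu_0$ and
$\ell_j=\max(w^\circ_j,\lambda d_j)$. Each column $j$ of $\Ah$ is assigned two
positive numbers $\beta_j^-$ and $\beta_j^+$. For $j\le n$ they are
$\beta_j^-=\ell_j$ and $\beta_j^+=\mu/\ell_{j'}$. For the $k$th column of the
second block both are $(\mu E_{kk})^{1/2}$, and for the $k$th column of the
third block both are $(\mu/D_{kk})^{1/2}$. For $i\le n$, define
\begin{equation}\label{model}
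 \chi_i=\max_{\substack{f\text{ a circuit}\\f_i>0}}\
 \min_{j:\,f_j\ne0}\ \frac{\omega_i}{\omega_j}\,\beta_j^{\sign f_j},\qquad
 \phi_i=\max(\ell_i,\chi_i),\qquad \phi_{i'}=\frac{\mu}{\phi_i},
\end{equation}
where $\chi_i=0$ if there is no such circuit. Proposition~\ref{approx} of the
Appendix shows that every iterate with $\lambda\in\J^\circ$ and $\Psi\le3n$
agrees with $\phi(\lambda)$ to within a factor $\Gamma$.

An interval $\J\subseteq\J^\circ$ is \emph{regular} if two conditions hold:
each $\phi_j$ is a constant multiple of $1$, $\lambda^{1/2}$ or $\lambda$ on
$\J$; and there is one basis whose tableau, in the scaling $\phi/\sqrt\mu$, has
entries of magnitude at most $1$ throughout $\J$.

\begin{proposition}\label{pieces}
The set $\J^\circ$ is the union of at most $27n^2$ consecutive regular
intervals.
\end{proposition}

\begin{proof}
For $i\le n$, the function $\phi_i$ is formed by maxima and minima from
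positive multiples of $1$, $\lambda^{1/2}$ and $\lambda$. The multiples of $1$
and $\lambda$ come from the terms $(\omega_i/\omega_j)\beta_j^\pm$ with
$j\le n$, so there are at most $2n$ of each. As $\phi_i$ is nondecreasing, each
constant gives at most one piece of $\phi_i$. As $\phi_i/\lambda$ is
nonincreasing, the same is true of each multiple of $\lambda$. Every breakpoint
is an end of one of these pieces, so $\phi_i$ has at most $8n$ breakpoints.
(Linear bounds of this kind are known for monotone paths on lines with three
slopes \cite{Dum}.)

Use the variable $t=\frac12\log\lambda$, and list the breakpoints of
$\phi_1,\dots,\phi_n$, with multiplicity, as $t_1,\dots,t_K$, where $K\le8n^2$.
For each basis define
\[
 V_\B(t)=\log\vol(\B,\phi/\sqrt\mu)+3\sum_{k=1}^K\max(t-t_k,0).
\]
The first term is a constant plus $n$ functions with slopes in $\{-1,0,1\}$.
Hence $V_\B$ is convex and piecewise linear, its slope increases strictly at
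every $t_k$, and its slopes are integers in $[-n,n+3K]$. The convex function
$\max_\B V_\B$ therefore has at most $2n+3K+1\le27n^2$ linear pieces.

Choose a basis that attains the maximum at an interior point of one piece. By
convexity, $V_\B$ coincides with the maximum on the whole piece. Thus no $t_k$
lies in the interior of the piece, and $\B$ has zero deficit throughout it.
Part 2 of Proposition~\ref{exchange} shows that the piece is regular.
\end{proof}

A point $s$ is \emph{deep} in $\J$ if $[s/\Lambda^2,s\Lambda^2]\subseteq\J$.

\begin{proposition}\label{long}
Suppose that an extrapolation begins with $\lambda$ and $\lambda^+$ both deep
in a regular interval $\J$. Then $\tau_*^2\lambda\le\Lambda^2\inf\J$.
\end{proposition}

\begin{proof}
Define $\pi$ by the identity $\phi(\tau^2\lambda)=\tau^\pi\phi(\lambda)$ on
$\J$. It is shown first that, for these exponents, $\tau$ is acceptable
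whenever $\tau^2\lambda$ is deep. It is then shown that they are the exponents
chosen by the method.

Let $\B^\circ$ be the basis in the definition of regularity. For $s\in\J$, in
the coordinates $\hat u=u/\phi(s)$ and with the splitting given by $\B^\circ$,
the set $\V+sd$ has the equation
\[
 \hat u\dep=\zeta(s)+T^\circ(s)\hat u\ind .
\]
Each entry of $T^\circ(s)$ is a multiple of an integer power of $\sqrt s$ and
is bounded by $1$ on $\J$. A nonconstant entry therefore has magnitude at most
$1/\Lambda$ at a deep point.

The point $\bar w$ of Proposition~\ref{approx} shows that $\|\zeta(s)\|\le C$
on $\J$, where $C=2n\Gamma$. For a deep $s$, a component of $\zeta(t^2s)$ has
the form $f(t)=c_0t^{-k}+c_1t^{2-k}$ with $k\in\{0,1,2\}$, and $|f|\le C$ on
$[1/\Lambda,\Lambda]$. If $k=0$, then $c_1(\Lambda^2-1)=f(\Lambda)-f(1)$. If
$k=1$, then $c_1(\Lambda-1/\Lambda)=f(\Lambda)-f(1)/\Lambda$. These identities,
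and their counterparts at $t=1/\Lambda$, show that the coefficient of each
nonconstant term has magnitude at most $2C/\Lambda$. Consequently, between any
two deep points, the entries of $T^\circ$ change by at most $2/\Lambda$ and
those of $\zeta$ by at most $16n\Gamma/\Lambda$.

Let $\tau^2\lambda$ be deep, and put
$\eta=18n\Gamma^2/\Lambda\le1/(252n^4)$. Match vectors at $\lambda$ and
$\tau^2\lambda$ that have the same scaled independent coordinates for
$\B^\circ$. As $\Gamma^{-1}e\le w/\phi(\lambda)\le\Gamma e$, the preceding
estimates give the following statements.
\begin{enumerate}
\item[(i)] There is a $u\in\V+\tau^2\lambda d$ with
 $\|u/(\tau^\pi w)-e\|\le\eta$.
\item[(ii)] If $a=h/(\tau^\pi w)$ with $h\in\V_0$, then there is an
 $\tilde a=\tilde h/w$ with $\tilde h\in\V_0$ and
 $\|\tilde a-a\|\le\eta\|a\|$.
\end{enumerate}

From here on, the splitting is that of the current basis $\B$. In the
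coordinates $h/(\tau^\pi w)$, its tableau $Y(\tau)$ has entries
\[
 Y_{kl}(\tau)=\tau^{\pi\ind_k+\pi\ind_l-2}\,T^\sigma_{kl}\,(p_l/p_k)^{1/2}.
\]
By \eqref{ready}, $(p_l/p_k)^{1/2}\le3n$ and $|Y_{kl}(1)|\le6n$ for all $k,l$.
Apply (ii) with $a\ind=e_l$ and $a\dep=Y(\tau)e_l$. As
$\tilde a\dep=Y(1)\tilde a\ind$,
\[
 \|Y(\tau)e_l-Y(1)e_l\|
 =\|(a-\tilde a)\dep+Y(1)(\tilde a-a)\ind\|\le7n^2\eta\|a\| .
\]
This implies that $\|a\|\le6n+\frac12\|a\|$, so $\|a\|\le12n$. Hence
$|Y_{kl}(\tau)|\le12n$ and $|Y_{kl}(\tau)-Y_{kl}(1)|\le84n^3\eta\le1/(3n)$.
Multiplication by $(p_k/p_l)^{1/2}$ gives the second condition of
\eqref{accept}. With $u$ as in (i), the vector $w(\tau)-u$ lies in $\V_0$, and
the independent part of $(w(\tau)-u)/(\tau^\pi w)$ has norm at most $\eta$. Its
dependent part then has norm at most $12n^2\eta$. Thus
$\|w(\tau)/(\tau^\pi w)-e\|\le13n^2\eta\le\frac14$, and $\tau$ is acceptable.

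In particular, $\nu$ is acceptable, because $\nu^2\lambda=\lambda^+$. By
Propositions~\ref{extrap} and~\ref{settled}, $w(\nu)$ and $w^+$ are positive
points of $\V+\lambda^+d$ with $\Psi\le4n$ and $\Psi\le3n$, respectively.
Inequality \eqref{mono} gives $\langle w^+,w(\nu)\rangle\le7n\lambda^+\mu_0$.
At either point, every product of partners is at least $\lambda^+\mu_0/(4n)$.
It follows that $w^+_j$ and $w_j(\nu)$ agree to within a factor
$28n^2<\nu^{1/2}$. For an independent variable, $w_j(\nu)=\nu^{\pi_j}w_j$, so
the method assigns it the exponent $\pi_j$.

The method therefore uses $\pi$, and every $\tau\le1$ for which
$\tau^2\lambda$ is deep is acceptable. The deep points form an interval with
infimum $\Lambda^2\inf\J$, which gives the result.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{main}
For any initial second-order consistent basis, and any choice of eligible
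indices and of ties, Algorithm~\ref{method} generates only second-order
consistent bases. It either finds an optimal basis for \eqref{qp} or correctly
determines that there is no solution. The number of solves, and hence the
number of subiterations and basis changes, has the following bounds.
\begin{enumerate}
\item For real data it is $O\bigl(n^4\log(2\nh\gamma\kappa)\bigr)$, for every
choice of the quantities in \eqref{factors} and \eqref{kappa}. The implied
constant is absolute. In particular, the bound does not involve $b$, $c$, $D$,
$E$ or $R$.
\item If the data are integers of total binary length $L$, with at least one
bit counted for each entry, and $\log R=O(L)$, then it is also $O(n^2L)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The assertions about the bases and the output follow from
Propositions~\ref{exchange}, \ref{settled}, \ref{extrap} and~\ref{recover}. By
Proposition~\ref{cost}, it suffices to count the stages.

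For part 1, consider any finite initial sequence of stages that all reach the
extrapolation. Take as reference pair the point at which the last of these
extrapolations begins. The intervals $[\lambda,\lambda^+]$ of the stages lie in
$\J^\circ$, have disjoint interiors, and have logarithmic length at least
$4\log(30n^2)$. Divide $\J^\circ$ as in Proposition~\ref{pieces}.

By Proposition~\ref{long}, each regular interval has at most one stage with
both ends deep in it. For every other stage, $[\lambda,\lambda^+]$ meets
$[s/\Lambda^2,s\Lambda^2]$ for one of the at most $27n^2+1$ endpoints $s$ of
the regular intervals. Each endpoint accounts for at most
$2+\log\Lambda/\log(30n^2)$ stages. The number of stages is therefore
$O(n^2\log\Lambda/\log2n)$. As $\log\Lambda=O(\log(2\nh\gamma\kappa))$, part 1
follows.

For part 2, it is enough to show that no stage other than the last begins with
$\lambda$ below a threshold $2^{-O(L)}$, for then there are $O(L/\log2n)$
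stages. Suppose first that there is no solution. The linear program
$\min\{t:v\in\V,\ v+te\ge0\}$ then has a positive optimal value, which is at
least $2^{-O(L)}$ by Cramer's rule. Every iterate is feasible for this program
with $t=4R^2\lambda$, so $\lambda\ge2^{-O(L)}$.

Now suppose that there is a solution, and use the reference pair $(v^*,0)$ with
$v^*$ basic. Choose $G=H$, $F=M$, $D=I$, $E=I$ and $\omega=e$. The minors of
$\Ah$ are integers of magnitude $2^{O(L)}$, and the nonzero eigenvalues of $H$
and $M$ lie between $2^{-O(L)}$ and $2^{O(L)}$. Hence $\gamma$ and $\kappa$ may
be chosen so that $\log\Lambda=O(L)$.

By Cramer's rule, the magnitudes of the nonzero entries of $v^*$, and of every
tableau, have logarithms of magnitude $O(L)$. The same is then true of the
coefficients of the monomials in \eqref{model}, so $\phi$ has no breakpoint
below $2^{-O(L)}$. In that range, for any basis, a nonzero tableau entry in the
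scaling $\phi/\sqrt\mu$ has the form $a\lambda^{k/2}$, with $k$ an integer and
$|a|\ge2^{-O(L)}$. Choose $\lambda_1=2^{-O(L)}$ in this range so that
$|a|\lambda_1^{-1/2}>1$ for all these coefficients.

By Proposition~\ref{exchange}, a basis with zero deficit at $\lambda_1$ has
entries of magnitude at most $1$ there. None of them can have $k<0$, so
$(0,\lambda_1]$ is regular. Proposition~\ref{long} now gives $\tau_*=0$ in any
stage with $\lambda^+\le\lambda_1/\Lambda^2$, which completes the proof.
\end{proof}

\section{Special Cases and Practical Issues}

If $H$ and $M$ are diagonal, then $G$ and $F$ may be formed from rows and
columns of identity matrices, with $\gamma=1$ and $\nh\le2n+m$. The circuits of
$\Ah$ are those of $(A\ \ F)$ with some components repeated. Thus $\kappa$ may
be taken to be the circuit imbalance of any column scaling of $(A\ \ I)$, or of
$A$ when $M=0$. If $A$ is totally unimodular, then $\kappa=1$ and the bound is
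$O(n^4\log(2n+m))$, whatever the remaining data. This covers network flows with
separable convex quadratic costs.

If $M=0$ and $H$ is positive definite, then $G=I$ and
$D=\operatorname{diag}(H)$ may be used. The Hessian then enters the bound only
through the logarithm of the condition number of $D^{-1/2}HD^{-1/2}$.

For integer data, the components of the basic solutions and tableaux are ratios
of minors of
\[
 \begin{pmatrix}H&-A^T&-I&c\\A&M&0&b\end{pmatrix}.
\]
The product of the one-norms of the rows is therefore a valid $R$, and it
satisfies $\log R=O(L)$. For rational data, the denominators in each row are
cleared first. For general real data, $R$ must be supplied. If it bounds only
the initial tableau and initial basic solution, then part 1 of the theorem
still holds and any basis returned is optimal, but a failure of \eqref{test}
shows only that there is no solution with $\|v\|\le R$.

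When there is no solution, a second run with $c=0$, and with $R$ valid for that
problem, identifies the cause. Its dual is feasible, so it has a solution
exactly when \eqref{qp} is feasible. In that event the original dual is
infeasible. The second run is unnecessary if a primal-feasible or dual-feasible
point is given, as it is in the theorems of \cite{FGW}.

The constants have been chosen to simplify the proofs. The steps are short, the
large initial shift forfeits the benefit of a warm start, and the iterates need
not satisfy the original bounds before termination. No numerical experiments
have been made, and no claim of practical efficiency is intended.

\section{Summary and Conclusions}

A deterministic rule has been given for moving the shifts in the primal-dual
active-set framework of Forsgren, Gill and Wong. Under this rule, finite
termination on nondegenerate problems is replaced by an explicit bound for
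every convex QP. The number of KKT systems solved is $O(n^2L)$ for integer
data, and is also bounded independently of the right-hand side, the linear
objective and the diagonal weights of the Hessian. It remains open whether a
comparably simple rule can remove the dependence on $\gamma$ and $\kappa$.

\appendix
\section{Appendix}

Two auxiliary results are proved here. The first converts a solution into an
optimal basis. Procedures of this kind are due to Megiddo \cite{Meg} for linear
programs and Berkelaar et al.\ \cite{BJRT} for quadratic programs.

\begin{proposition}\label{recover}
Given a solution $v$ and any basis, an optimal basis can be found with at most
$n$ solves.
\end{proposition}

\begin{proof}
Let $P=\{i:v\ind_i>0\}$, so that $v\dep_i=0$ for $i\in P$. If $P$ is empty, the
basis is optimal. Otherwise choose $l\in P$ and compute $Te_l$. It suffices to
show that $P$ can then be made smaller.

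If $T_{kl}\ne0$ for some $k\in P$, choose such a $k$ with $|T_{kl}|$ largest.
Proposition~\ref{exchange} with $\sigma=e$ shows that $\B\triangle S(k,l)$ is a
basis. This exchange removes the indices in $S(k,l)$ from $P$.

Otherwise, decrease $v\ind_l$ until it vanishes or a dependent variable
$v\dep_k$ with $T_{kl}>0$ is zero. The point remains a solution, because the
dependent variables indexed by $P$ do not move. In the first case, $l$ leaves
$P$. In the second, $T_{ll}=0$ and $T_{kl}\ne0$, so Proposition~\ref{bisym}
implies that $S(k,l)=\{k,l\}$. The exchange gives a basis in which both new
independent variables are zero, and again $l$ leaves $P$.
\end{proof}

The second result shows that the function $\phi$ of \eqref{model} describes the
iterates.

\begin{proposition}\label{approx}
Fix a reference pair and let $\lambda\in\J^\circ$. There is a point
$\bar w\in\V+\lambda d$ with $0\le\bar w\le\Gamma\phi(\lambda)$. Moreover,
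every positive $w\in\V+\lambda d$ with $\Psi\le3n$ satisfies
$\Gamma^{-1}\phi(\lambda)\le w\le\Gamma\phi(\lambda)$.
\end{proposition}

\begin{proof}
Let $\bar w=w^\circ+(\lambda-\lambda^\circ)d$. The conditions
\eqref{reference} give
\begin{equation}\label{wbar}
 \ell/(16n)\le\bar w\le2\ell,\qquad
 \gap(\bar w)\le3n\mu+16n\mu+n\mu=20n\mu .
\end{equation}
Let $i\le n$. Then $\bar w_i\le2\phi_i$. In addition,
$\bar w_{i'}\ell_i\le16n\gap(\bar w)\le320n^2\mu$ and
$\bar w_{i'}\chi_i\le2\ell_{i'}\beta_i^+=2\mu$. Hence
$\bar w_{i'}\le320n^2\phi_{i'}$, which proves the first assertion.

Define the polytope $Q=\{f:\Ah f=0,\ -\beta^-\le f\le\beta^+\}$, and let
$\psi_i=\max_{f\in Q}f_i\ge0$. By \eqref{kappa}, a circuit that attains the
maximum in \eqref{model} lies in $Q$ when it is scaled to have
$f_i=\chi_i/\kappa$. Conversely, if $\psi_i>0$, the decomposition of a
maximizer into circuits contains a circuit $f\in Q$ with $f_i\ge\psi_i/\nh$.
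For this circuit, \eqref{kappa} gives $f_i\le\kappa\chi_i$. It follows that
\begin{equation}\label{circuit}
 \phi_i/\kappa\le\max(\ell_i,\psi_i)\le\nh\kappa\,\phi_i .
\end{equation}

Now let $w$ be as in the statement. Write $w-\bar w=(\Delta x,\Delta z)$, with
associated vector $\Delta y$. By \eqref{bilinear}, \eqref{mono} and
\eqref{wbar},
\begin{equation}\label{energy}
 \langle w,\bar w\rangle+\Delta x^TH\Delta x+\Delta y^TM\Delta y\le23n\mu .
\end{equation}

To bound $w_i$ from above, let $u=EF^T(FEF^T)^\dagger M\Delta y$, where
$\dagger$ denotes the pseudoinverse. By \eqref{factors}, $FEF^T$ and $M$ have
the same range and $(FEF^T)^\dagger\preceq\gamma M^\dagger$. Hence
$Fu=M\Delta y$, and $f=(\Delta x,u,G\Delta x)$ is a null vector of $\Ah$.
From \eqref{wbar} and \eqref{energy},
\[
 -2\ell_j\le\Delta x_j\le w_j\le\frac{368n^2\mu}{\ell_{j'}}\quad(j\le n),
\]
while $u^TE^{-1}u$ and $\Delta x^TG^TDG\Delta x$ are both at most
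$23\gamma n\mu$. Thus $f/(368\gamma n^2)\in Q$, and
\begin{equation}\label{upper}
 w_i\le2\ell_i+368\gamma n^2\psi_i\le370\gamma n^2\max(\ell_i,\psi_i).
\end{equation}

To bound $w_i$ from below, choose $f=(f_x,f_u,Gf_x)\in Q$ with $f_i=\psi_i$,
and write $w=(w_x,w_z)$ and $\bar w=(\bar w_x,\bar w_z)$. As $Af_x=-Ff_u$,
\[
 w_z^Tf_x=\bar w_z^Tf_x+f_x^TH\Delta x+f_u^TF^T\Delta y .
\]
The first term is at most $2n\mu$. The bounds that define $Q$ give
$f_x^THf_x\le\gamma\nh\mu$ and $f_u^TE^{-1}f_u\le\nh\mu$. By the
Cauchy--Schwarz inequality, \eqref{factors} and \eqref{energy}, each of the
other two terms is at most $5\gamma\nh\mu$. Therefore
\[
 w_z^T\Bigl(\bar w_x+\frac{f_x}{16n}\Bigr)
 \le23n\mu+\frac{12\gamma\nh\mu}{16n}\le24\gamma\nh\mu .
\]
The vector in parentheses is nonnegative, and its $i$th component is at least
$(\ell_i+\psi_i)/(16n)$. As $w_{i'}\ge\mu/(3nw_i)$, it follows that
\begin{equation}\label{lower}
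 \ell_i+\psi_i\le1152\gamma\nh n^2w_i .
\end{equation}

Inequalities \eqref{circuit}, \eqref{upper} and \eqref{lower} show that $w_i$
and $\phi_i$ agree to within a factor $1152\gamma\kappa\nh n^2$. Finally,
$w_{i'}/\phi_{i'}=p_i\phi_i/w_i$ with $1/(3n)\le p_i\le3n$. The partners
therefore agree to within a factor $3456\gamma\kappa\nh n^3\le\Gamma$.
\end{proof}

\end{document}
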